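# Bayesian Compressive Sensing via Damped Belief Propagation: A Sharp Condition for Stability over All Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive sensing via belief propagation (CS-BP) measures an approximately sparse signal with a sparse matrix of signs, and decodes it by passing probability distributions over a graph with loops. The decoder can diverge, and damping is the customary heuristic remedy. We determine when this remedy works. For the two-state mixture Gaussian model there is an explicit critical damping factor $\alpha_c>0$. Below $\alpha_c$, CS-BP reaches the error predicted by density evolution and then stays within a prescribed mean square tolerance for all subsequent iterations, even if an adversary perturbs every message in every iteration. Above $\alpha_c$, an arbitrarily small perturbation in one iteration drives it away. Both results hold for every well-mixing sparsity pattern of sufficiently large row weight, which may be constant. With $M$ noiseless measurements of a length-$N$ signal, no damping is needed when $M\ge0.19N$. For very sparse signals with $K$ large coefficients and $M=\Theta(K\log(N/K))$, the critical factor is $\Theta(1/\log(N/K))$ at constant signal-to-noise ratio.

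## 1 Introduction

An iterative decoder is usually run until its output stops changing. Its analysis usually fixes the number of iterations and lets the signal length grow, so that no message has time to travel around a loop. Such an analysis cannot tell whether a good estimate will survive further iterations. We address this question for Bayesian decoding in *compressive sensing* (CS) [2, 3].

### 1.1 Compressive sensing via belief propagation

Baron, Sarvotham, and Baraniuk [1] proposed to measure a mixture Gaussian signal with a sparse $\{0,1,-1\}$ matrix and to decode it by *belief propagation* (BP). They identified two threats to their algorithm, CS-BP: loops in the graph, and errors in the representation of messages. They used damping [4] against both, and left a convergence guarantee as an open problem.

### 1.2 Analysis over a limited horizon

**Sparse matrices:** Montanari and Tse [5], Guo and Wang [6], and Rangan [7] showed that density evolution reduces to a scalar recursion when the row weight is large. These results fix the number of iterations and rely on locally tree-like graphs.

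**Dense matrices:** The same recursion describes *approximate message passing* (AMP) on Gaussian matrices [8, 9, 10]. Rush and Venkataramanan [11] extended its validity to $o(\log N/\log\log N)$ iterations. Li and Wei [12] reached $N/\mathrm{polylog}(N)$ iterations for sparse and robust regression. Convergence of the limiting dynamics is studied in [9, 13].

### 1.3 Convergence of message passing

The classical criteria for loopy BP [14, 15] add up the absolute influences of incoming messages. With row weight $L$ and column weight $R$, a CS-BP message has about $LR$ inputs, each with influence of order $(LR)^{-1/2}$, so these criteria fail at large weights. Korada and Urbanke [16] used expansion to control all iterations of channel decoders whose error tends to zero. The error in decoding an approximately sparse signal does not tend to zero.

For AMP, Rangan et al. [17] showed that damping gives convergence in Gaussian models and local stability in strictly convex ones. Celentano et al. proved convergence of AMP for $\mathbb Z_2$ synchronization with a strong signal [18], and of a free energy descent method for Gaussian linear models [19].

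Closest to our threshold is the calculation of Caltagirone, Krzakala, and Zdeborová [20]. They linearized the scalar recursion in the difference between the decoder's assumed and actual errors. For a Bernoulli–Gaussian prior they reported that the resulting multiplier always has modulus below one. We show that this multiplier decides the stability of CS-BP on a finite graph, and that it is unbounded over two-state mixtures. That damping can always stabilize CS-BP is not obvious, since there are Gaussian graphical models in which no damping stabilizes BP [21].

### 1.4 Contributions

**Stability over all iterations:** Theorem 1 controls the entire infinite trajectory of CS-BP, with full distributions as messages. It allows noiseless measurements, a prior that is not log-concave, any number of short loops, and adversarial message errors.

**A sharp damping rule:** Theorem 2 shows that the condition of Theorem 1 cannot be relaxed. Theorem 3 evaluates the condition, and shows that no single damping factor serves all sparsity rates.

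Our guarantee is in mean square, up to a tolerance that can be made arbitrarily small. We do not prove that every individual message has a limit.

Sections 2 and 3 define the signal and the encoder. Section 4 describes the decoder and states the theorems. Section 5 gives variations, Section 6 discusses open questions, and the Appendix contains the proofs.

## 2 Mixture Gaussian signal model

The entries of $x\in\mathbb R^N$ are iid with law
$$P=S\,\mathcal N(0,\sigma_1^2)+(1-S)\,\mathcal N(0,\sigma_0^2),\qquad 0<\sigma_0<\sigma_1,$$
where $S=K/N\in(0,1)$ is the sparsity rate. We take $M=\delta N$ measurements, $0<\delta<1$, with noise variance $\sigma^2\ge0$. These parameters are fixed as $N\to\infty$. The abbreviation *whp* means with probability tending to one.

Consider the scalar observation $r=X+\sqrt\tau Z$, where $X\sim P$ and $Z\sim\mathcal N(0,1)$ are independent. Let $\eta(r,\tau)$ and $v(r,\tau)$ be the posterior mean and variance, and let $\mathrm{mmse}(\tau)=E[v]$. Subscripts $r$ and $\tau$ denote partial derivatives; for example, $v=\tau\eta_r$. The recursion of Section 1.2 is
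$$\tau_0=\sigma^2+E[X^2]/\delta,\qquad \tau_{t+1}=\sigma^2+\mathrm{mmse}(\tau_t)/\delta. \tag{1}$$
It decreases to a limit, henceforth denoted by $\tau$. The limit is positive because $\mathrm{mmse}(u)\ge\sigma_0^2u/(\sigma_0^2+u)$ and $\delta<1$. At this limit define
$$b=\frac{E[\eta_r]}{\delta},\qquad \lambda=\frac{E[\eta_r^2]}{\delta},\qquad \chi=\frac{E[\eta_r\,(r-\eta)^2]}{\delta\tau},$$
and the *critical damping factor*
$$\boxed{\ \alpha_c=\frac{4}{2-\lambda-b+\chi}\ }. \tag{2}$$

Here $b=1-\sigma^2/\tau\le1$ and $\chi>0$. Because $\mathrm{mmse}'(\tau)=E[v^2]/\tau^2$ [25], the number $\lambda$ is the slope of (1) at its limit, and so $\lambda\le1$. Thus $0<\alpha_c<\infty$.

Equality $\lambda=1$ makes $\delta$ a critical value of $u\mapsto\mathrm{mmse}(u)/(u-\sigma^2)$. By Sard's theorem this happens only for a null set of $\delta$. **Theorems 1 and 2 assume $\lambda<1$.** In that case $\tau_t\to\tau$ geometrically.

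## 3 Sparse encoding

A *pattern* is an $M\times N$ zero-one matrix. Let $L$ and $R=\delta L$ be its average row and column weights. We call the pattern *$\xi$-mixing* if:

- $R\ge1/\xi$, and no column has weight above $R\ln N$;
- for all sets $U$ of rows and $U'$ of columns, the number of ones in $U\times U'$ is within $\xi LM$ of $|U||U'|L/N$.

Random patterns with iid entries, or with constant row weight, are whp $O(L^{-1/2})$-mixing, by Chernoff's inequality and a union bound. By the expander mixing lemma, a regular pattern with $R\ge1/\xi$ is $\xi$-mixing if its second singular value is at most $\xi\sqrt{LR}$.

The matrix $\Phi$ is obtained by giving the ones of the pattern independent uniform signs. We normalize it and measure
$$A=\Phi/\sqrt R,\qquad y=Ax+w,\qquad w\sim\mathcal N(0,\sigma^2I).$$
Probabilities refer to the signs, the signal, and the noise, which are independent. The pattern is fixed.

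## 4 CS-BP decoding with damping

### 4.1 Decoding algorithm

**Sampled priors:** A *decoder* is specified by a signal prior $\nu$ and a noise density $\psi>0$. For some finite $B$, we require that $\nu$ be supported in $[-B+1,B-1]$ and that $|\psi^{(k)}|\le B\psi$ for $1\le k\le5$. The decoder is *$\zeta$-accurate* if $\nu$ and $\psi$ are within quadratic Wasserstein distance $\zeta$ of $P$ and $\mathcal N(0,\sigma^2)$, respectively.

Such decoders exist for every $\zeta$. One can sample $P$ on a fine finite grid, as in [1], and convolve the noise law with a narrow logistic density.

**CS-BP Decoding Algorithm** (damping factor $\alpha\in(0,1]$, burn-in length $T$)

1. **Initialization:** Set $\mu_{i\to a}=\nu$ on every edge. Repeat Steps 2–4 for $t=1,2,\ldots$

2. **Convolution:** With independent $X_j\sim\mu_{j\to a}$, compute
$$\ell_{a\to i}(u)=E\,\psi\Big(y_a-A_{ai}u-\sum_{j\ne i}A_{aj}X_j\Big).$$

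3. **Multiplication:** Form the belief $\mu_i\propto\nu\prod_a\ell_{a\to i}$ and the new messages $\widehat\mu_{i\to a}\propto\mu_i/\ell_{a\to i}$. Output the mean $\widehat x^{\,t}_i$ of $\mu_i$.

4. **Damping:** Replace $\mu_{i\to a}$ by $\widehat\mu_{i\to a}$ if $t\le T$, and by $(1-\alpha)\mu_{i\to a}+\alpha\widehat\mu_{i\to a}$ if $t>T$.

The choice $\alpha=1$ is undamped CS-BP.

**Message errors:** A run has *errors of size $\xi$* if, after each iteration, each $\mu_{i\to a}$ may be replaced by any law on $[-B,B]$ whose mean differs by at most $\xi/\sqrt L$ and whose variance differs by at most $\xi$. The replacements may depend on the matrix, the signal, and the whole run.

### 4.2 Stability of CS-BP

In the next two theorems, $C$ and $c$ are positive constants that depend only on $\alpha$ and the parameters of Section 2.

**Theorem 1.** *Let $\alpha<\alpha_c$, $0<\varepsilon<1/2$, and $T\ge C\ln(1/\varepsilon)$. There is $\zeta>0$ such that every $\zeta$-accurate decoder has a $\xi>0$ with the following property. For any sequence of $\xi$-mixing patterns, whp every run with errors of size $\xi$ satisfies*
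$$\sup_{t\ge T}\frac{\|\widehat x^{\,t}-\widehat x^{\,T}\|_2^2}{N}\le\varepsilon
\qquad\text{and}\qquad
\sup_{t\ge T}\left|\frac{\|\widehat x^{\,t}-x\|_2^2}{N}-\mathrm{mmse}(\tau)\right|\le\varepsilon .$$

Neither $T$ nor the required row weight depends on $N$. In particular, the limits $t\to\infty$ and $N\to\infty$ can be exchanged, up to $\varepsilon$.

**Theorem 2.** *Let $\alpha_c<\alpha\le1$, $0<u<c$, and $T\ge C\ln(1/u)$. There is $\zeta>0$ such that every $\zeta$-accurate decoder has a $\xi>0$ with the following property. Suppose that the only message error occurs after iteration $T$, and that it adds $u$ to the variance of every message while preserving its mean. Then for any sequence of $\xi$-mixing patterns, whp*
$$\max_{T<t\le T+C\ln(1/u)}\frac{\|\widehat x^{\,t}-\widehat x^{\,T}\|_2^2}{N}\ge c .$$

The displacement $c$ does not shrink with the perturbation $u$.

### 4.3 Properties of the critical damping factor

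The proofs show that only one mode of the decoder can be unstable. A small change in the average message variance is multiplied in each iteration by
$$\omega_\alpha=1-\alpha+\alpha\omega=1-\frac{2\alpha}{\alpha_c},\qquad\text{where}\quad \omega=\frac{E[v_\tau]}{\delta}=\frac{\lambda+b-\chi}{2}. \tag{3}$$
The multiplier $\omega$ can be very negative. If the decoder underestimates the interference, then many small coefficients look as though they might be large. Their posterior variances rise, and the next iteration overestimates the interference.

**Theorem 3.** *Let the measurements be noiseless.*

*(i) If $\delta\ge0.19$, then $\alpha_c>1$ for all $S$, $\sigma_0$, and $\sigma_1$.*

*(ii) If $S\to0$ with $\sigma_0^2/\sigma_1^2=\Theta(S)$ and $\delta=\Theta(S\ln(1/S))$, then $\alpha_c=\Theta(1/\ln(1/S))$.*

In (ii), the large and small coefficients carry comparable total energy.

## 5 Variations and enhancements

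**More mixture components:** Theorems 1, 2, and 3(i) hold with the same proofs for any finite mixture of zero-mean Gaussians with positive variances. Such mixtures satisfy the smoothness bounds at the start of the Appendix.

**Model mismatch:** Accuracy is measured only in Wasserstein distance. Theorem 1 therefore also covers small errors in the decoder's values of $S$, $\sigma_0$, $\sigma_1$, and $\sigma$.

**Dense matrices:** There is no upper bound on $L$. The theorems include column weights of order $\log N$, and also the full matrix of random signs, where every edge lies on many loops of length four.

## 6 Discussion

At large row weight, the stability of CS-BP depends on three scalar integrals and not on the number of loops. Random signs and mixing control every mode but one, and damping below (2) controls that one.

Several questions remain. Our lower bound on the row weight is not explicit, so we do not cover the particular choice $L\approx1/S$ suggested in [1]. We start damping after a burn-in, and do not analyze damping from the first iteration. The boundary cases $\alpha=\alpha_c$ and $\lambda=1$ are open. Finally, exact convergence of all messages would presumably require local assumptions on the pattern, because mixing says nothing about small subgraphs.

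## Appendix

**Outline of proofs:** Lemma 1 shows that CS-BP approximately follows a recursion on vectors, with a one-step error that is uniform in time. Lemmas 2–4 analyze *all* approximate orbits of this recursion when the matrix is Gaussian. Lemma 5 transfers statements about all approximate orbits of bounded length to sparse matrices. Such a statement can be applied repeatedly to the same matrix, which gives the infinite horizon.

**Notation:** For vectors of either length $N$ or $M$, write
$$\langle u\rangle=M^{-1}\sum_iu_i,\qquad \langle u,u'\rangle=\langle uu'\rangle,\qquad \|u\|^2=\langle u^2\rangle .$$
Products and scalar functions act entrywise. The constant $C$ may change from line to line.

Let $\pi(r)$ be the posterior probability of the large state, and let $c_j=\sigma_j^2/(\sigma_j^2+\tau)$. Then
$$\eta=r\big(\pi c_1+(1-\pi)c_0\big),\qquad v=\tau\big(\pi c_1+(1-\pi)c_0\big)+\pi(1-\pi)(c_1-c_0)^2r^2. \tag{4}$$
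The function $1-\pi$ and its derivatives have Gaussian decay in $r$. Hence, locally uniformly in $\tau>0$, the functions $\eta_r$ and $v$ are bounded together with all their derivatives, and $\eta$, $\eta_\tau$, $\eta_{\tau\tau}$ grow at most linearly.

### A. Proof of (3) and Theorem 3

Let $p$ be the density of $r$, and let $l=\ln p$. Then $\eta=r+\tau l'$ and $v=\tau+\tau^2l''$. Integration by parts gives
$$J:=\tau E[l'^2]=-\tau E[l'']=1-\delta b,\qquad E[l'^2l'']=-\tfrac13E[l'^4].$$
Consequently $\delta\lambda=1-2J+\tau^2E[l''^2]$ and $\delta\chi=J-\frac{\tau^2}3E[l'^4]$. The heat equation $p_\tau=p''/2$ gives
$$\delta\lambda=\mathrm{mmse}'(\tau)=E[v_\tau]+\tfrac{\tau^2}2E[(l''+l'^2)l''].$$
Therefore
$$\delta\omega=1-2J+\tfrac{\tau^2}{2}E[l''^2]+\tfrac{\tau^2}{6}E[l'^4]=\tfrac\delta2(\lambda+b-\chi),$$
which proves (3).

For (i), Jensen's inequality gives $\delta\omega\ge1-2J+\frac23J^2$. Without noise, $J=1-\delta$, and so $3\delta(1+\omega)\ge2\delta^2+5\delta-1$. This is positive for $\delta\ge0.19$, and then $\alpha_c=2/(1-\omega)>1$.

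For (ii), scale so that $\sigma_1=1$. The bounds
$$\frac{\sigma_0^2\tau}{\sigma_0^2+\tau}\le\delta\tau\le E[X^2]$$
show that $\tau=\Theta(1/\ln(1/S))$ and $\delta\tau=\Theta(S)$. Since $\chi=E[v(r-\eta)^2]/(\delta\tau^2)$, it suffices to prove that $E[v(r-\eta)^2]=\Theta(S)$.

We use the identity $E[\pi F(r)]=S\,E[F(\sqrt{1+\tau}Z)]$. By (4),
$$v(r-\eta)^2\le\sigma_0^2r^2+\pi(\tau r^2+r^4),$$
which gives the upper bound. On the interval $r^2\le\tau\ln(1/S)$, whose length is $\Theta(1)$, we have $\pi\le2Se^{r^2/2\tau}\le2\sqrt S$. Also $c_0\to0$ and $c_1\to1$. Thus $v(r-\eta)^2\ge\pi r^4/2$ on this interval for small $S$, which gives the lower bound. $\square$

### B. Reduction to a recursion on vectors

Define $g_\psi(z,V)=-\partial_z\ln E\,\psi(z-\sqrt VZ)$. Let $f_\nu(h,\gamma)$ be the mean of the law proportional to $e^{hu-\gamma u^2/2}\nu(du)$, so that $\partial_hf_\nu$ is its variance. A *step* leads from a *state* $(m,o,V)\in\mathbb R^N\times\mathbb R^M\times[0,\infty)$ to the next state through
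$$\begin{aligned}
z&=y-Am+o,& g&\approx g_\psi(z,V),&\gamma&\approx\langle\partial_zg_\psi(z,V)\rangle,\\
h&=A^{\mathsf T}g+\gamma m,&\widehat x&\approx f_\nu(h,\gamma),&\widehat V&\approx\langle\partial_hf_\nu(h,\gamma)\rangle,
\end{aligned}\tag{5}$$
$$\begin{gathered}
m^+=(1-\alpha)m+\alpha\widehat x,\qquad o^+=(1-\alpha)o+\alpha\widehat Vg,\\
V^+=(1-\alpha)V+\alpha\widehat V+\alpha(1-\alpha)\|\widehat x-m\|^2 .
\end{gathered}\tag{6}$$
A *$\theta$-orbit* is a sequence of steps in which each of the four approximations has error at most $\theta$. The *initial state* has all entries of $m$ equal to the mean of $\nu$, $o=0$, and $V=\mathrm{Var}(\nu)/\delta$. During burn-in, $\alpha$ is replaced by 1.

The expansion behind the next lemma is standard [7, 8]. What we need is its uniformity in time.

**Lemma 1.** *Fix a decoder and $\theta>0$. If $\xi$ is small enough, then whp every run of CS-BP with errors of size $\xi$ produces an infinite $\theta$-orbit from the initial state, in which $\widehat x$ is the CS-BP estimate. All entries of $m,o,V,g,\gamma,\widehat x,\widehat V$ are bounded by a constant $B'$ that depends only on the decoder and $\delta$. The perturbation of Theorem 2 has the sole additional effect of adding $u/\delta$ to $V$ after step $T$.*

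*Proof.* Constants in this proof may depend on the decoder. For all vectors $f,f'$ with entries in $[-1,1]$,
$$\Big|\sum_{a,i}\big(A_{ai}^2-M^{-1}\big)f_af'_i\Big|\le4\xi N,\qquad |f^{\mathsf T}Af'|\le CN. \tag{7}$$
The first bound follows from mixing. The second holds whp, by Hoeffding's inequality and a union bound over sign vectors. The bound on column weights and Chebyshev's inequality give
$$N^{-1}\sum_{a,i}A_{ai}^2F(x_i)\to E[F(X)] \tag{8}$$
in probability, for $F$ of polynomial growth. Since the rows are independent given $x$, it follows that $\langle|y|\rangle\le C$ whp. The rest of the argument is deterministic.

Let $Z_a(y)=E\,\psi(y-\sum_jA_{aj}X_j)$, and put
$$g_a=-(\ln Z_a)'(y_a),\qquad\gamma_a=-(\ln Z_a)''(y_a).$$
Every average $Z$ of translates of $\psi$ satisfies $|Z^{(k)}|\le BZ$, so its logarithm has bounded derivatives through order five. By Taylor expansion, deleting $X_i$ from $Z_a$ changes $g_a$ by $A_{ai}m_{i\to a}\gamma_a+O(1/R)$ and $\gamma_a$ by $O(R^{-1/2})$. Here $m_{i\to a}$ is the mean of $\mu_{i\to a}$. Hence, uniformly for $|u|\le B$,
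$$\ln\ell_{a\to i}(u)=\text{const}+A_{ai}g_au+A_{ai}^2\gamma_a\big(m_{i\to a}u-u^2/2\big)+O(R^{-3/2}). \tag{9}$$
Let $\widehat v_i$ be the variance of $\mu_i$. By (9), the mean of $\widehat\mu_{i\to a}$ is $\widehat x_i-A_{ai}g_a\widehat v_i+O(1/R)$, and its second moment is within $O(R^{-1/2})$ of that of $\mu_i$.

Apply the damping rule to the beliefs $\mu_i$ as well, starting from $\nu$. Let $m_i$ and $v_i$ be the resulting mean and variance. Set $V=\langle v\rangle$, $\widehat V=\langle\widehat v\rangle$, and $\gamma=M^{-1}\sum_a\gamma_a$, and define $o$ by (6). Then all of (6) holds exactly, and all these quantities are bounded.

Damping is linear in the first two moments, and it discounts old message errors geometrically. Thus, at all times,
$$m_{i\to a}=m_i-A_{ai}\sum_s c_s\,g_a^s\widehat v_i^{\,s}+O\big(\sqrt{\xi/R}\big),\qquad \mathrm{Var}(\mu_{i\to a})=v_i+O(\sqrt\xi).$$
The sum is over past iterations, with damping weights $c_s\ge0$ of total at most one. The perturbation of Theorem 2 is accounted for by adding $u$ to every $v_i$.

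By (7), the sum $\sum_jA_{aj}X_j$ has mean $(Am-o)_a$ and variance $V$, up to errors whose average absolute value over $a$ is $O(\sqrt\xi)$. The derivatives of $\psi$ are bounded, because $\sup\psi\le\int|\psi'|\le B$. Replacing the $X_j$ one at a time by Gaussians gives
$$Z_a^{(k)}(y_a)=E\,\psi^{(k)}(z_a-\sqrt VZ)+\text{error},\qquad k=0,1,2,$$
again with average error $O(\sqrt\xi)$.

Since $\langle|z|\rangle\le C$ by (7), the main term for $k=0$ is bounded below outside an arbitrarily small fraction of rows. The ratios that define $g_a$ and $\gamma_a$ are bounded on all rows. This proves the first line of (5) for small $\xi$.

Finally, sum (9) over $a$ and use (7). The result is $\text{const}+h_iu-\gamma u^2/2$, up to an error whose supremum over $u$ has average $O(\sqrt\xi)$ over $i$. This proves the second line. $\square$

### C. Gaussian matrices

In Parts C–E we replace $A$ by a matrix $G$ with iid $\mathcal N(0,1/M)$ entries, so that $y=Gx+w$. Its operator norm is whp bounded. Constants denoted by $C$ do not depend on the decoder, on $T$, or on the tolerance $\kappa$ below.

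**Revealing the matrix by queries:** We use Gaussian conditioning [9, 10], in a form close to that of [12]. The decomposition $G\approx W_1+W_2^{\mathsf T}$ below is a finite version of the creation and annihilation operators of free probability [22].

Suppose that products with $G$ and $G^{\mathsf T}$ are requested adaptively. Orthonormalize the two kinds of queries into $q_j\in\mathbb R^N$ and $\tilde q_k\in\mathbb R^M$. A query in the span of earlier ones is replaced by any new direction.

Given the past, the part of $Gq_j$ orthogonal to the earlier $\tilde q_k$ is a fresh Gaussian vector. Complete it with independent Gaussian components along those $\tilde q_k$, and call the result $\phi_j$. Define $\tilde\phi_k$ from $G^{\mathsf T}\tilde q_k$ in the same way. Each of these vectors has iid $\mathcal N(0,1)$ entries and is independent of everything before it. Put
$$W_1u=\sum_j\phi_j\langle q_j,u\rangle,\qquad W_2\tilde u=\sum_k\tilde\phi_k\langle\tilde q_k,\tilde u\rangle .$$
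If $\tilde q_k$ precedes $q_j$, then $\langle\tilde q_k,Gq_j\rangle=\langle\tilde\phi_k,q_j\rangle$. Together with the symmetric identity, this gives
$$(G-W_1-W_2^{\mathsf T})q_j=-\sum_kD_{kj}\tilde q_k,\qquad (G^{\mathsf T}-W_2-W_1^{\mathsf T})\tilde q_k=-\sum_jD_{kj}q_j. \tag{10}$$
Here $D_{kj}$ is $\langle\tilde q_k,\phi_j\rangle$ if $\tilde q_k$ came first, and $\langle\tilde\phi_k,q_j\rangle$ otherwise. The $D_{kj}$ are iid $\mathcal N(0,1/M)$.

**The reference point:** Starting from $m^0=0$ and $o^0=0$, run the ideal iteration
$$z^t=w+G(x-m^t)+o^t,\qquad m^{t+1}=\eta(m^t+G^{\mathsf T}z^t,\tau_t),\qquad o^{t+1}=\frac{\tau_{t+1}-\sigma^2}{\tau_t}z^t \tag{11}$$
for $t\le T$, with queries $x-m^t$ and $z^t$. In the rest of Parts C–E, write
$$z=z^T,\qquad e=x-m^T,\qquad r=x+W_2z .$$
Functions such as $\eta_r$ are evaluated at $(r,\tau)$. Inside an expectation they refer to the scalar channel of Section 2.

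**Lemma 2.** *For every $\kappa>0$ there are $\beta,c>0$ and $T_0$ such that the following holds for fixed $T\ge T_0$. Condition on the run (11), outside an event of vanishing probability, and continue with any procedure that makes at most $\ln^3N$ further queries. With conditional probability at least $1-e^{-cN}$, the relations below hold with error at most $\kappa$, for all unit vectors $u\in\mathrm{span}(q_j)$ and $\tilde u\in\mathrm{span}(\tilde q_k)$.*

*(a) $Gu\approx(W_1+W_2^{\mathsf T})u$ and $G^{\mathsf T}\tilde u\approx(W_2+W_1^{\mathsf T})\tilde u$.*

*(b) $W_1^{\mathsf T}W_1u\approx u$, $\ W_1^{\mathsf T}z\approx e\approx x-\eta$, and $\|z\|^2\approx\tau$.*

*(c) $\langle f\rangle\approx\delta^{-1}E[f]$ and $W_2^{\mathsf T}f\approx\delta^{-1}E[f_r]\,z$, for $f$ in any fixed finite list of smooth functions of $(x,r)$ whose derivatives grow polynomially.*

*(d) $W_2^{\mathsf T}(f\,W_2\tilde u)\approx\delta^{-1}\big(E[f]\,\tilde u+E[f_{rr}]\langle z,\tilde u\rangle z\big)$, for $f\in\{1,\eta_r,\eta_r^2\}$.*

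*(e) The restrictions of $W_1u$, $W_2\tilde u$, $z$, and $e$ to any set of at most $\beta N$ coordinates are $\approx0$.*

*Proof.* First consider only the queries in (11). The rows $(x_i,\tilde\phi_{1,i},\tilde\phi_{2,i},\ldots)$ are iid and have fixed length, and so are the rows $(w_a,\phi_{1,a},\ldots)$. The law of large numbers holds for them uniformly over bounded coefficient vectors. Thus $W_1$ is asymptotically isometric on the span, and $W_1^{\mathsf T}w\to0$. Gaussian integration by parts gives (c) and (d) for each $z^t$, with noise variance $\|z^t\|^2$ in the expectations. With (10), induction on $t$ now yields
$$z^t=w+W_1(x-m^t)+o(1),\qquad m^t+G^{\mathsf T}z^t=x+W_2z^t+o(1),\qquad\|z^t\|^2\to\tau_t .$$
The induction step uses $W_2^{\mathsf T}(x-m^{t+1})=-o^{t+1}+o(1)$, which is an instance of (c).

Moreover, $\langle z^s,z^t\rangle\to\tau_t$ for $s\le t$. Indeed, if this holds up to time $t$, then the last scalar observation is sufficient for the earlier ones. The orthogonality principle gives $\langle x-m^s,x-m^{t+1}\rangle\to\mathrm{mmse}(\tau_t)/\delta$ for $s\le t+1$, which continues the induction.

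It follows that both $\|z^{t+1}-z^t\|^2$ and $\|m^{t+1}-m^t\|^2$ tend to $\tau_t-\tau_{t+1}$. Hence, for some $\rho_0<1$, whp
$$\|m^T-\eta\|+\|o^T-bz\|+|\langle v\rangle-b\tau|+\big|\|e\|^2-b\tau\big|\le C\rho_0^T. \tag{12}$$
Taking $T$ large proves (a)–(d) on the initial spans.

The later Gaussian vectors are independent of the run (11), and there are at most $\ln^3N$ of them. Their inner products with previously fixed vectors of bounded norm are Gaussian with variance $O(1/N)$, as are the new entries of $D$. Their Gram matrices, weighted by a bounded $f$, concentrate by Bernstein's inequality and a net of size $e^{o(N)}$. This extends (a)–(d), with an exponent $c$ that does not depend on $T$.

For (e), a fixed set of $\beta N$ rows of $W_1$ or $W_2$ has operator norm at most $C\sqrt\beta+\kappa/2$, except with probability $e^{-c'\kappa^2N}$. For small $\beta$ we can take a union bound over all such sets, treating the initial and later columns separately. The vectors $x$ and $w$ are whp uniformly small on such sets as well. The claims for $z$ and $e$ follow from $z=w+W_1e+o(1)$ and $e\approx x-\eta$, after decreasing the tolerance. $\square$

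### D. The linearized recursion

Consider a linear system with state $s=(m',o')\in\mathbb R^N\times\mathbb R^M$. Its inputs are a vector $n=(n_1,n_2)$ of the same shape and a scalar $V'$. One step is
$$\begin{gathered}
z'=o'-Gm',\qquad r'=m'+G^{\mathsf T}(z'+n_2),\qquad \widehat m'=\eta_rr'+\eta_\tau V'+n_1,\\
\widehat o'=b(z'+n_2)+\Big(\langle\eta_{rr},r'\rangle+\frac{\omega-b}{\tau}V'\Big)z,\qquad s^+=(1-\alpha)s+\alpha(\widehat m',\widehat o').
\end{gathered}\tag{13}$$
Let $\mathcal L$ be the map $s\mapsto s^+$ with zero inputs. Define the *output*
$$Y=\max_{|U|\le\beta N}\big(\|z'1_U\|+\|r'1_U\|\big)+|\langle v_r,r'\rangle|+|\langle\eta_r\eta_\tau,r'\rangle|,$$
where $U$ ranges over sets of row and column indices. The output is a seminorm of $(s,n)$.

**Lemma 3.** *There are $C$ and $\rho<1$ such that for every $\kappa>0$ there are $\beta>0$ and $T_0$ for which, whp when $T\ge T_0$:*

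*(i) $\|\mathcal L^k\|\le C\rho^k$ for all $k$.*

*(ii) If the system starts from $s=0$ and receives a single input $(n,V')$, where $n$ has at most $\beta N$ non-zero entries, then its output $k\ge0$ steps later is at most $\kappa\rho^k(\|n\|+|V'|)$.*

*Proof.* We first analyze one step in which $m'$ and $\tilde u=z'+n_2$ have been queried and $n$ is sparse. Here $\approx$ denotes an error $O(\kappa)(\|s\|+\|n\|+|V'|)$, and letters refer to Lemma 2. By (e), the quantities $W_1^{\mathsf T}n_2$, $W_2^{\mathsf T}n_1$, $\langle z,n_2\rangle$, and $\langle e,n_1\rangle$ are all $\approx0$.

**A triangular structure:** Introduce the *defect* $p=o'-W_2^{\mathsf T}m'$. By (a) and (b),
$$z'\approx p-W_1m',\qquad r'\approx W_2\tilde u+W_1^{\mathsf T}p,\qquad\langle z,\tilde u\rangle\approx\langle z,p\rangle-\langle e,m'\rangle. \tag{14}$$
By (c), (d), and $v_\tau=\eta_r+\tau\eta_{r\tau}$,
$$W_2^{\mathsf T}(\eta_rW_2\tilde u)\approx b\tilde u+\langle\eta_{rr},W_2\tilde u\rangle z,\qquad W_2^{\mathsf T}\eta_\tau V'\approx\frac{\omega-b}{\tau}V'z .$$
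These terms cancel in $\widehat p=\widehat o'-W_2^{\mathsf T}\widehat m'$. The defect therefore evolves on its own:
$$\widehat p\approx\langle\eta_{rr},W_1^{\mathsf T}p\rangle z-W_2^{\mathsf T}(\eta_rW_1^{\mathsf T}p). \tag{15}$$

Since $E[X-\eta\mid r]=0$, relations (b) and (c) give
$$\langle e,\eta_{rr}\rangle=O(\kappa),\qquad\langle e,\eta_\tau\rangle=O(\kappa),\qquad W_2^{\mathsf T}(\eta_re)=-\lambda z+O(\kappa). \tag{16}$$
Thus the map in (15) sends $z$ to $\lambda z+O(\kappa)$. Let $\Pi$ be the projection orthogonal to $z$. By (d),
$$\|\mathrm{diag}(\eta_r)W_2\Pi\|\le\sqrt\lambda+O(\kappa). \tag{17}$$

Define four seminorms of the state:
$$a_1=\|\Pi p\|,\qquad a_2=|\langle z,p\rangle|,\qquad a_3=|\langle e,m'\rangle|,\qquad a_4=\|m'\| .$$
With zero inputs, their values at $(\widehat m',\widehat o')$ satisfy
$$\widehat a_j\le\sqrt\lambda\,a_j+C\sum_{i<j}a_i+C\kappa\|s\| . \tag{18}$$
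For $j=1,2$, this follows from (15), (16), and the transpose of (17). For $j=3$, equations (14) and (16) give $\langle e,\widehat m'\rangle\approx\lambda\langle e,m'\rangle+O(\|p\|)$. For $j=4$, use (14) and (17). The same equations show that the inputs add only $O(\kappa)(\|n\|+|V'|)$ to $\widehat a_1,\widehat a_2,\widehat a_3$.

For a small constant $\epsilon$, put
$$|s|_0=a_1+\epsilon a_2+\epsilon^2a_3,\qquad |s|_1=|s|_0+\epsilon^3a_4 .$$
Then $|\cdot|_1$ is equivalent to $\|\cdot\|$. By (18) and the triangle inequality, both seminorms contract under the damped step, up to $O(\kappa)\|s\|$. For small $\kappa$ and some $\rho_1<1$, we conclude that
$$\|\mathcal L^ks\|\le C\rho_1^k\|s\| \tag{19}$$
whenever the products needed to compute $\mathcal L^ks$ have been queried.

**From queried vectors to all vectors:** Fix $k$ so that $C\rho_1^k\le1/3$. Let $Q=(\mathcal L^k)^{\mathsf T}\mathcal L^k$ and $j=\lceil\ln^2N\rceil$. For each coordinate vector $s_0$, the vector $\mathcal L^kQ^js_0$ can be computed with $O(\ln^2N)$ queries. A union bound therefore gives (19) for all the vectors $s=Q^js_0$.

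Squaring and summing over $s_0$ gives $\mathrm{tr}\,Q^{2j+1}\le\frac19\mathrm{tr}\,Q^{2j}$. By Hölder's inequality,
$$\|Q\|\le\tfrac19(N+M)^{1/(2j+1)}\le\tfrac14$$
for large $N$. Since $\|\mathcal L\|\le C$, this proves (i).

**Sparse inputs:** Increase $\rho$ slightly. Then (i) implies (ii) for all $k$ beyond some $k_1(\kappa)$. For $k\le k_1$, fix a sparse unit input and apply Lemma 2 with a smaller tolerance $\kappa'$. The input contributes only $O(\kappa')$ to $|s|_0$, so $|s|_0=O(\kappa')$ at each of these steps. By (14), (c), and (e), the output is at most $C|s|_0+O(\kappa')$. Choose $\kappa'$ so that this is at most $\kappa\rho^{k_1}/2$.

The failure probability is $e^{-cN}$, with $c$ independent of $T$. The union of $\frac12$-nets of the unit inputs over all supports has size $\exp(O(\beta\ln(1/\beta))N)$. For small $\beta$, a union bound proves (ii). $\square$

### E. The nonlinear recursion

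For a state $(m,o,V)$, write
$$s=(m-m^T,\ o-o^T),\qquad V'=V-b\tau,\qquad d=\|s\|+|V'| .$$
Distances between states are measured in this norm.

**Lemma 4.** *There are constants $C,\varepsilon_0,\varepsilon_1>0$ and $\bar\rho<1$ with the following property. Let $0<\Delta<\varepsilon_0$ and $T\ge C\ln(1/\Delta)$, and let $\zeta$ and $\theta$ be small enough. Then whp all $\theta$-orbits for $G$ and a $\zeta$-accurate decoder satisfy the following.*

*(a) After $T$ undamped steps from the initial state, $d\le\Delta$ and $\big|\|x-m\|^2-b\tau\big|\le\Delta$.*

*(b) If $\alpha<\alpha_c$ and a damped orbit starts with $d_0\le\varepsilon_0$, then at every step $t$,*
$$d_t+\|\widehat x-m^T\|\le C(\bar\rho^{\,t}d_0+\Delta).$$

*(c) If $\alpha>\alpha_c$ and a damped orbit starts with $\|s_0\|\le\Delta$ and $C\Delta\le V'_0\le\varepsilon_0$, then $\|\widehat x-m^T\|\ge\varepsilon_1$ at one of its first $C\ln(1/V_0')$ steps.*

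*Proof.* **Comparison with the exact priors:** Let $V$ and $\tilde\tau$ range over a fixed compact subset of $(0,\infty)$. For any $H\ge1$, sufficiently small $\zeta$ ensures that for all real $u$,
$$\Big|g_\psi(u,V)-\frac u{\sigma^2+V}\Big|+\Big|f_\nu\Big(\frac u{\tilde\tau},\frac1{\tilde\tau}\Big)-\eta(u,\tilde\tau)\Big|\le\frac1H+C|u|1_{|u|>H}. \tag{20}$$
The same bound, with $u^2$ in place of $|u|$, holds for $\partial_zg_\psi-1/(\sigma^2+V)$ and for $\partial_hf_\nu-v$.

To see this, note that these functions are expressed through the first two posterior moments of a variable $U$ observed in Gaussian noise, with prior $\psi$ or $\nu$. On $|u|\le H$, the claim follows from weak convergence of the priors. For larger $u$, suppose that the prior gives mass at least $1/2$ to $[-C,C]$. Jensen's inequality gives
$$\exp\Big(\frac{E[(U-u)^2\mid u]}{2\tilde\tau}\Big)\le E\big[e^{(U-u)^2/2\tilde\tau}\mid u\big]\le2e^{(|u|+C)^2/2\tilde\tau},$$
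so $E[U^2\mid u]\le C(1+u^2)$ uniformly over decoders.

The vectors in (11) are uniformly square integrable, and the ideal updates are locally Lipschitz. By (20), each undamped step multiplies the distance to (11) by at most a constant, and adds an amount that is arbitrarily small for large $H$ and small $\theta$. Together with (12), this proves (a).

**One damped step:** Fix a small $\kappa$, and take $\beta$ from Lemma 3. Suppose that $d\le d_{\max}$, where $d_{\max}\le\kappa$ will be chosen small. The residual in (5) is exactly $z+z'$. We use the inequality
$$|u+u'|1_{|u+u'|>H}\le2|u|1_{|u|>H/2}+2|u'|1_{|u'|>H/2},$$
and absorb $\theta$, $1/H$, the tails of the reference vectors, and (12) into $O(\Delta)$. Then (20) gives, with errors $O(d^2+\Delta)$,
$$1/\gamma\approx\tau+V',\qquad g/\gamma\approx z+z'+n_2,\qquad h/\gamma\approx r+r' .$$
Here $|n_2|\le C|z'|1_{|z'|>\kappa}$ entrywise, and $r'$ is given by (13).

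Expand $\eta$ to first order where $|r'|\le\kappa$, and use its Lipschitz bound and (20) elsewhere. Expand $v$ to first order on all coordinates. This gives
$$\begin{aligned}
\widehat x-m^T&=\eta_rr'+\eta_\tau V'+n_1+O(\kappa d+\Delta),\qquad |n_1|\le C|r'|1_{|r'|>\kappa},\\
\widehat V-b\tau&=\langle v_r,r'\rangle+\omega V'+O(d^2+\Delta).
\end{aligned}\tag{21}$$
Expanding $\widehat Vg=(\widehat V\gamma)(g/\gamma)$ produces $o^T+\widehat o'$, with $\widehat o'$ as in (13). Therefore $s$ follows (13) with an additional error $O(\kappa d+\Delta)$, and
$$V'^+=\omega_\alpha V'+\alpha\langle v_r,r'\rangle+O(\kappa d+\Delta). \tag{22}$$
The vector $n$ has at most $CNd^2/\kappa^2$ non-zero entries. Choose $d_{\max}$ so that this is at most $\beta N$. Then $\|n\|\le CY\le C'd$, and $d^+\le C(d+\Delta)$.

**Many steps:** As long as $d_j\le d_{\max}$ for $j\le t$, superposition and Lemma 3 give
$$\begin{aligned}
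Y_t&\le C\Big(\rho^t\|s_0\|+\kappa\sum_{j\le t}\rho^{t-j}d_j+\Delta\Big),\\
\|s_t\|&\le C\Big(\rho^t\|s_0\|+\sum_{j<t}\rho^{t-j}\big(Y_j+|V'_j|+\kappa d_j\big)+\Delta\Big).
\end{aligned}$$
Fix $\bar\rho\in(\rho,1)$ independently of $\kappa$, with $\bar\rho>|\omega_\alpha|$ in case (b). Put
$$d_t^*=\max_{j\le t}\bar\rho^{\,t-j}d_j,\qquad V_t^*=\max_{j\le t}\bar\rho^{\,t-j}|V'_j| .$$
Substitute the first inequality into the second, and absorb the term $C\kappa d_t^*$. With (22), we obtain
$$d_t^*\le C\big(\bar\rho^{\,t}\|s_0\|+V_t^*+\Delta\big), \tag{23}$$
$$Y_t+|V'_{t+1}-\omega_\alpha V'_t|\le C\big(\bar\rho^{\,t}\|s_0\|+\kappa V_t^*+\Delta\big). \tag{24}$$

In case (b), equation (3) gives $|\omega_\alpha|<1$. Summing (24) yields $V_t^*\le C(\bar\rho^{\,t}d_0+\kappa V_t^*+\Delta)$. For small $\kappa$, the bound in (b) follows from (23) and (21). If $\varepsilon_0$ is small relative to $d_{\max}$, then this bound also gives $d_{t+1}\le d_{\max}$. By induction it holds for all $t$.

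In case (c), $|\omega_\alpha|>1$. For small $\kappa$ and large $V'_0/\Delta$, induction using (23) and (24) gives
$$V_t^*=|V'_t|,\qquad |V'_{t+1}|\ge\tfrac12(1+|\omega_\alpha|)\,|V'_t|,\qquad d_{t+1}\le C_1|V'_t| .$$
These relations persist up to the first time that $|V'_t|>d_{\max}/C_1$, which occurs within $C\ln(1/V'_0)$ steps. At that time we still have $d_t\le d_{\max}$, so (21) and (24) give
$$\langle\eta_\tau,\widehat x-m^T\rangle=\|\eta_\tau\|^2V'_t+O(\kappa|V'_t|+\Delta).$$
Since $E[\eta_\tau^2]>0$, this proves (c). $\square$

### F. Transfer to sparse matrices

Fix a decoder and a number of steps. Let $\mathbf u$ list the states and the quantities $g,\gamma,\widehat x,\widehat V$ for these steps, with entries bounded by $B'$. Let $\mathcal E(A,\mathbf u)$ be the sum of the squared errors in (5), where $y=Ax+w$. The next lemma adapts the universality arguments of [23, 24] to this function.

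**Lemma 5.** *Let $\mathcal K$ be a non-empty set of such lists that depends only on $x$, and let $\theta>0$. If $\xi$ is small enough, then whp*
$$\Big|\inf_{\mathcal K}\mathcal E(A,\cdot)-\inf_{\mathcal K}\mathcal E(G,\cdot)\Big|\le\theta^2/2 .$$

*Proof.* Constants may depend on the decoder and the number of steps. Round every entry of every list in $\mathcal K$ to a grid of small fixed spacing. By the second bound in (7), which also holds for $G$, this changes $\mathcal E$ by an arbitrarily small amount. There are at most $e^{CN}$ rounded lists. For a large constant $\Lambda$, their minimum is therefore approximated within $C/\Lambda$ by
$$F(A)=-\frac1{\Lambda N}\ln\sum_{\mathbf u}e^{-\Lambda N\mathcal E(A,\mathbf u)} .$$

Condition on $x$ and $w$. The function $\mathcal E$ is a polynomial in finitely many averages of bounded functions. The matrix enters these functions only through $(A(x-m))_a$ or $(A^{\mathsf T}g)_i$, and they have three bounded derivatives in that argument. Writing $\partial_{ai}$ for the derivative in $A_{ai}$, we get
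$$|\partial_{ai}^kF|\le C(1+|x_i|^k)/N,\qquad k=1,2,3. \tag{25}$$
In addition, $N\partial_{ai}^2F$ is a sum of boundedly many averages of products $f_af'_i$, with $|f_a|\le C$ and $|f'_i|\le C(1+x_i^2)$. The averages are over one or two lists drawn with weights proportional to $e^{-\Lambda N\mathcal E}$, and these weights do not depend on $(a,i)$.

Interpolate along $\sqrt t\,A+\sqrt{1-t}\,G$. Gaussian integration by parts and Taylor expansion in each sign give
$$\frac{d}{dt}E[F]=\frac12\sum_{a,i}\big(A_{ai}^2-M^{-1}\big)E[\partial_{ai}^2F]+O\Big(\frac1N\sum_{a,i}|A_{ai}|^3(1+|x_i|^3)\Big).$$
By (8), the last term is whp $O(R^{-1/2})$. In the first term, the columns with $|x_i|\le H$ contribute $O(\xi H^2)$ by (7). The other columns contribute $O(E[(1+X^2)1_{|X|>H}])$ by (8).

Taking $H$ large and then $\xi$ small makes the conditional means of $F(A)$ and $F(G)$ arbitrarily close. By (25) and the Efron–Stein inequality, both conditional variances are $O(1/N)$. $\square$

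### G. Application to Theorems 1 and 2

**Proof of Theorem 1:** Take $C\ge1$ from Lemma 4. Let $\varepsilon'$ be a small constant multiple of $\varepsilon$, put $\Delta=\varepsilon'/(8C)$, and choose $k$ with $C\bar\rho^{\,k}\le1/8$.

Consider a pair of orbits. The first consists of $T$ undamped steps from the initial state, and ends at a state $\Omega$ with estimate $\widehat x^{\,T}$. The second consists of $k$ damped steps from any state within $\varepsilon'$ of $\Omega$. For $G$, Lemma 4 shows that whp every such pair of $\theta$-orbits has three properties:

1. The second orbit ends within $\varepsilon'$ of $\Omega$.
2. All its estimates are within $4C\varepsilon'$ of $\widehat x^{\,T}$.
3. $\big|\|x-\widehat x^{\,T}\|^2-b\tau\big|\le\Delta$.

Let $\mathcal K$ consist of the bounded lists that satisfy the starting conditions and the exact relations (6), but violate one of these properties. This set depends only on $x$. If it is non-empty, then $\inf_{\mathcal K}\mathcal E(G,\cdot)\ge\theta^2$ whp, and Lemma 5 gives $\inf_{\mathcal K}\mathcal E(A,\cdot)\ge\theta^2/2$ whp.

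Now apply Lemma 1 with tolerance $\theta/(4\sqrt{T+k})$. The burn-in of CS-BP, paired with *any* window of $k$ later iterations, gives a list with $\mathcal E\le\theta^2/4$. No such list lies in $\mathcal K$.

The first window starts at $\Omega$. By property 1 and induction, each subsequent window starts within $\varepsilon'$ of $\Omega$. The same event serves all windows and all choices of message errors, so properties 2 and 3 hold throughout the run. Since $\|u\|_2^2/N=\delta\|u\|^2$ and $\delta b\tau=\mathrm{mmse}(\tau)$, the theorem follows. $\square$

**Proof of Theorem 2:** Let $\Delta$ be a small constant multiple of $u$. Consider orbits consisting of the burn-in, the addition of $u/\delta$ to $V$, and $C\ln(1/u)$ damped steps. For $G$, Lemma 4(a) and (c) show that whp every such $\theta$-orbit has a later estimate at distance at least $\varepsilon_1/2$ from $\widehat x^{\,T}$.

Let $\mathcal K$ consist of the bounded lists that satisfy the exact relations but have no such estimate. As above, Lemmas 1 and 5 show that whp the perturbed run of CS-BP does not lie in $\mathcal K$. $\square$
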